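# Compression of the min-max and min-max regret assignment problems with few uncertain costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interval data min-max regret assignment problem is strongly *NP*-hard, but enumeration solves it when the number $u$ of uncertain costs is small. We show that the certain part of an instance can be compressed, however large it is. For costs written in unary, a randomized polynomial-time algorithm produces, with probability at least 0.99, an equivalent instance of size polynomial in $u$ alone. This extends to perfect matchings in general graphs, and to discrete scenarios with size polynomial in $u$ and the number of scenarios. For interval assignment instances with binary costs, the algorithm preserves the answer up to a factor $1+\varepsilon$ and runs in time polynomial in the input length and $1/\varepsilon$.

The underlying result is that optimal matchings for all scenarios can be chosen in a linear space of dimension at most $2u^2+1$. It also implies, for arbitrary real costs, that one semidefinite program of order at most $2u^2+2$ gives the optimal assignment value in every scenario.

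**Keywords:** assignment problem, min-max, min-max regret, kernelization, Tutte matrix, semidefinite programming.

## 1 Introduction

In a robust assignment problem, an assignment must be chosen before the costs are known. The possible cost vectors, or *scenarios*, are either listed or described by one interval per edge. The min-max criterion judges an assignment by its largest cost. The min-max regret criterion judges it by its largest excess over the optimum of the same scenario.

Aissi, Bazgan and Vanderpooten [1] proved that both criteria are strongly *NP*-hard for listed scenarios, and that the regret criterion is strongly *NP*-hard for intervals. Inapproximability of the latter problem is studied in [17]. On the positive side, it is noted in [1], following Averbakh and Lebedev [3], that $2^u$ scenarios suffice to solve an instance with only $u$ non-degenerate intervals.

Each step of this enumeration works on the whole graph, which may be far larger than $u$. This raises the question of whether the certain part can be processed once and replaced by something of size polynomial in $u$. In the language of parameterized complexity, we ask for a *polynomial kernel*. The certain edges cannot simply be fixed, since their optimal use depends on which uncertain edges are chosen. The replacement must account for up to $2^u$ different optimal values.

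The closest results concern graphs without costs. Wahlström [16] and Assadi, Khanna, Li and Tannen [2] compress matching problems to a few terminal vertices by elimination in the Tutte matrix. Kratsch and Wahlström [12] obtain kernels from matroid representations, and Eppstein and Vazirani [7] study small graphs that mimic the matchings of large ones. Costs can be put into the Tutte matrix as exponents. For $n$ vertices and costs up to $W$, however, elimination then produces polynomials of degree of order $nW$. The size depends polynomially on $n$ even for costs 0 and 1. Weight reduction techniques such as those of [8] shorten the numbers only once there are few of them. To our knowledge, no polynomial kernel in $u$ was known for the problems of [1].

In this paper, we make the dependence on $nW$ logarithmic and deduce the following results.

- For any graph and any real costs, optimal perfect matchings for all scenarios can be chosen in a space of dimension at most $2u^2+1$. The order $u^2$ is best possible. For integer costs, a space of dimension $O(u^3)$ can be found in randomized pseudo-polynomial time (Theorem 1).
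- In bipartite graphs, the certain part can be replaced exactly by a semidefinite program of order at most $2u^2+2$. For integer costs, randomized pseudo-polynomial preprocessing gives a string of $u^{O(1)}\log(nW)$ bits. The optimal value of any integer scenario in the same range is computed from this string in time polynomial in its length (Theorem 2).
- For unary costs, the interval regret problem has a randomized polynomial kernel in $u$, also in general graphs (Theorem 4). The discrete scenario problems have one in $u$ plus the number of scenarios (Theorem 3).
- For binary costs, the interval regret assignment problem has such a kernel up to a factor $1+\varepsilon$, of size independent of $\varepsilon$. It is exact when the regret threshold is polynomially bounded (Theorem 5).

Three ideas are borrowed. The dimension count is in the spirit of that for the tropical Grassmannian [15]. The semidefinite program uses the observation of Gouveia, Parrilo and Thomas [9] that a 0/1-valued linear form is its own square. Our certificates are shortened by the exchange argument of Eisenbrand and Shmonin [6].

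Section 2 fixes notation, and Section 3 contains the central construction. Sections 4 and 5 apply it to discrete scenarios and to intervals. Section 6 states what remains open.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and at least one perfect matching. By a *matching* we always mean a perfect matching, and $\chi^M$ is the incidence vector of $M$. We write $\delta(B)$ for the set of edges leaving $B\subseteq V$, $E[B]$ for the set of edges inside $B$, and $z(Y)=\sum_{e\in Y}z_e$.

An edge is *uncertain* if its cost is not the same in all scenarios. Let $U$ be the set of uncertain edges, and assume $u=|U|\ge1$. Let $w_e$ be the cost of $e\notin U$, and put $w_e=0$ on $U$. A scenario is then a vector $c\in\mathbb R^U$, and

$$val(M,c)=w(M)+c(M\cap U),\qquad opt(c)=\min_M val(M,c).$$

For a scenario set $C$, the maximum regret of $M$ is

$$R_{max}(M)=\max_{c\in C}\,\{val(M,c)-opt(c)\}.$$

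We study the following problems of [1].

DISCRETE MIN-MAX (REGRET) ASSIGNMENT

**Input:** A bipartite graph, a list $C$ of nonnegative integer cost vectors, and an integer $r\ge0$.

**Question:** Does some matching $M$ satisfy $\max_{c\in C}val(M,c)\le r$ (respectively $R_{max}(M)\le r$)?

INTERVAL MIN-MAX REGRET ASSIGNMENT

**Input:** A bipartite graph, integers $0\le\underline c_e\le\overline c_e$ for each edge, and an integer $r\ge0$.

**Question:** Does some matching $M$ satisfy $R_{max}(M)\le r$ when $C$ is the product of the intervals?

We replace ASSIGNMENT by MATCHING when the graph is arbitrary. Whenever $W$ appears, all input costs are integers in $[0,W]$ and $W\ge1$.

The *trace* of $M$ is $M\cap U$. A matching is *efficient* if it minimizes $w$ among the matchings with the same trace. Replacing $M$ by an efficient matching with the same trace does not increase its value in any scenario.

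For interval data, the worst scenario for a matching with trace $X$ is the scenario $c^X$ that takes the upper bounds on $X$ and the lower bounds on $U\setminus X$. Thus

$$R_{max}(M)=val(M,c^X)-opt(c^X)=\max_{Y}\,\{\overline c(M\setminus Y)-\underline c(Y\setminus M)\},\tag{1}$$

where $Y$ ranges over all matchings. Enumerating the traces therefore solves each of our problems in time $2^u$ times a polynomial.

We use two classical results.

**Isolation lemma** [13]. Give the elements of an $m$-element set independent uniform weights in $\{1,\dots,N\}$. Any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1-m/N$.

**Integral duality** ([5]; see [14, Chapter 25]). Edmonds' description of the perfect matching polytope is totally dual integral. That is, for integer costs $b_e$ with minimum matching cost $b^*$, there are integers $\mu_e\ge0$, $\nu_B\ge0$ and $\pi_v$ such that, identically in $z$,

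$$\sum_e b_ez_e-b^*=\sum_e\mu_ez_e+\sum_{|B|\text{ odd}}\nu_B\Big(\frac{|B|-1}{2}-z(E[B])\Big)+\sum_v\pi_v\big(z(\delta(v))-1\big).\tag{2}$$

## 3 Reduction to a space of small dimension

Throughout this section, $\mathbb F$ is $\mathbb Q$ or a prime field $\mathbb F_p$ with $p$ odd. A subspace $L\subseteq\mathbb F^E$ is *complete* if it contains the unit vectors of the edges of $U$ and, for every possible trace, the incidence vector of an efficient matching with that trace. In particular, a complete space contains an optimal matching for every scenario.

### 3.1 The span of the efficient matchings

We first work over the field $\mathbb F(t)$ of rational functions. For a subspace $J\subseteq\mathbb F(t)^E$, let

$$J_0=\{x(0): x\in J\text{ and no coordinate of }x\text{ has a pole at }t=0\}\subseteq\mathbb F^E .$$

**Proposition 1.** *The set $J_0$ is a subspace of the same dimension as $J$. Given generators of $J$ whose entries are polynomials written as coefficient lists, a basis of $J_0$ can be computed in polynomial time.*

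*Proof.* Let the columns of a polynomial matrix $D$ form a basis of $J$. Choose a set $I$ of rows for which the square submatrix $D_I$ is nonsingular, and put $\widehat D=DD_I^{-1}$. By Cramer's rule,

$$\widehat D_{e,i}=\pm\det D_{I-i+e}/\det D_I\qquad(e\notin I,\ i\in I).$$

If this entry has a pole at 0, replace $I$ by $I-i+e$. This lowers the order of vanishing of $\det D_I$ at 0. The number of exchanges is therefore at most the degree of the initial determinant. Each step only requires minors of the original matrix $D$, which are computable in polynomial time.

At the end, $\widehat D$ has no pole at 0 and $\widehat D_I$ is the identity. Every $x\in J$ satisfies $x=\widehat Dx_I$. Hence the columns of $\widehat D(0)$ form a basis of $J_0$. □

Number the vertices, and let $\omega\in\mathbb N^E$. The Tutte matrix $A$ has entries $A_{ij}=t^{\omega_e}$ and $A_{ji}=-t^{\omega_e}$ for each edge $e=ij$ with $i<j$, and zeros elsewhere. Suppose that $A$ is nonsingular, and put $P=A^{-1}$.

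Let $T$ be the set of endpoints of the edges of $U$. Define vectors $g$ and $g^{ab}$, for $a<b$ in $T$, by

$$g_e=t^{\omega_e}P_{ji},\qquad g^{ab}_e=t^{\omega_e}\,(P_{ja}P_{bi}-P_{jb}P_{ai})\qquad(e=ij,\ i<j).$$

Let $J$ be the $\mathbb F(t)$-span of these vectors and the unit vectors of $U$, and put $L(\omega)=J_0$.

**Proposition 2.** *If $A$ is nonsingular, then:*

*(i) $\dim L(\omega)\le2u^2+1$;*

*(ii) $\chi^M\in L(\omega)$ whenever $M$ is the unique minimizer of $\omega$ among the matchings with its trace.*

*Proof.* (i) The space $J$ has at most $1+\binom{2u}{2}+u=2u^2+1$ generators. Apply Proposition 1.

(ii) For $y\in\mathbb F(t)^U$, obtain $A(y)$ from $A$ by replacing $t^{\omega_e}$ with $y_e$ for each $e\in U$. With the signs of the Pfaffian expansion, define

$$\gamma(y)=\sum_{N}\operatorname{sgn}(N)\,t^{\omega(N\setminus U)}\Big(\prod_{e\in N\cap U}y_e\Big)\chi^N,$$

where $N$ ranges over all matchings.

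Suppose first that $A(y)$ is nonsingular. The derivative of $\operatorname{Pf}A(y)$ with respect to the entry of an edge $ij$, $i<j$, is $\operatorname{Pf}A(y)\cdot(A(y)^{-1})_{ji}$. Hence, for $e=ij\notin U$,

$$\gamma(y)_e=\operatorname{Pf}A(y)\cdot t^{\omega_e}\,(A(y)^{-1})_{ji}.$$

Put $\Delta=A(y)-A$. Two applications of the resolvent identity give

$$A(y)^{-1}=P+PSP,\qquad S=-\Delta+\Delta A(y)^{-1}\Delta .$$

The matrix $S$ is skew-symmetric and vanishes outside $T\times T$. So, on the coordinates outside $U$, the vector $\gamma(y)$ equals

$$\operatorname{Pf}A(y)\cdot\Big(g+\sum_{a<b}S_{ab}\,g^{ab}\Big).$$

Since $J$ contains the unit vectors of $U$, we obtain $\gamma(y)\in J$.

Now let $\varphi$ be any linear functional vanishing on $J$. We have shown that $\varphi(\gamma(y))\operatorname{Pf}A(y)=0$ for all $y$. The field $\mathbb F(t)$ is infinite, and $\operatorname{Pf}A(y)$ is a nonzero polynomial in $y$ because $A$ is nonsingular. Therefore $\varphi(\gamma(y))$ is the zero polynomial.

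It follows that every coefficient of $\gamma$, as a polynomial in $y$, belongs to $J$. That is, for every $X\subseteq U$,

$$\sum_{N:\,N\cap U=X}\operatorname{sgn}(N)\,t^{\omega(N\setminus U)}\chi^N\in J .$$

Take $X=M\cap U$ and divide by $t^{\omega(M\setminus U)}$. By the hypothesis on $M$, the result is a polynomial vector whose value at 0 is $\pm\chi^M$. □

**Theorem 1.** *(i) For every graph and all real costs $w$, there is a complete space of dimension at most $2u^2+1$.*

*(ii) For integer costs in $[0,W]$, a randomized algorithm computes a space of dimension $O(u^3)$ that is complete with probability at least 0.99. Its running time is polynomial in $n$ and $W$, and in $\log p$ if $\mathbb F=\mathbb F_p$.*

*Proof.* (i) Choose a rational vector close to $w$ that gives distinct weights to all matchings and preserves every strict inequality between their $w$-weights. Scale it and add a common constant to obtain $\omega\in\mathbb N^E$. The lowest term of $\operatorname{Pf}A$ has coefficient $\pm1$, so $A$ is nonsingular. For each possible trace, the minimizer of $\omega$ is unique and efficient. By Proposition 2, $L(\omega)$ is complete.

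(ii) In one trial, draw independent uniform $\rho_e\in\{1,\dots,4m\}$ and put $\omega=2mn\,w+\rho$. If $A$ is nonsingular, compute $L(\omega)$. After clearing denominators, the generators of $J$ have degrees and coefficient lengths polynomial in $n$ and $W$, so Proposition 1 applies.

The $\rho$-weights of two matchings differ by less than $2mn$. Thus $\omega$ orders matchings first by $w$ and then by $\rho$.

Fix a possible trace $X$. Apply the isolation lemma to the matchings of minimum $w$-weight, and to the efficient matchings with trace $X$. With probability at least $1/2$, both families have a unique minimizer of $\rho$. In that case $A$ is nonsingular and $L(\omega)$ contains an efficient matching with trace $X$.

Perform $u+7$ independent trials, and return the span of the spaces obtained and the unit vectors of $U$. Its dimension is $O(u^3)$. Some trace is missed with probability at most $2^u\cdot2^{-u-7}<0.01$. □

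The order $u^2$ in (i) cannot be improved. Take two copies of $K_{q,q}$, and join each vertex to its copy by an uncertain edge. The graph is bipartite and $u=2q$. For each edge $ab$ of the first copy, consider the trace omitting exactly the uncertain edges at $a$ and $b$. Its only matching uses $ab$ and no other edge of that copy. These $u^2/4$ matchings are linearly independent.

### 3.2 A short summary with certificates

A basis of a complete space still has $m$ rows. We now discard the rows and keep only the quadratic equations that they define.

Put $\Gamma=n^3W$, and choose a prime $p$ with $4n\Gamma<p\le8n\Gamma$. Let $L\subseteq\mathbb F_p^E$ have dimension $d$. Choosing a basis, write its vectors as $(a_e(\lambda))_{e\in E}$, where the $a_e$ are linear forms in $\lambda\in\mathbb F_p^d$. Let $\mathcal Q$ be the $\mathbb F_p$-linear span of the polynomials

$$a_e^2-a_e\quad(e\in E),\qquad\sum_{e\in\delta(v)}a_e-1\quad(v\in V).$$

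They have degree at most 2, so $\dim\mathcal Q\le(d+1)^2$.

The *summary* of $L$ consists of:

- the numbers $n$, $W$ and $p$;
- a basis of $\mathcal Q$;
- the forms $a_e$ for $e\in U$, and the form $\widehat w=\sum_ew_ea_e$.

It has $O(d^4\log(nW))$ bits and is computed from $L$ by Gaussian elimination.

Let $Z$ be the set of common zeros of $\mathcal Q$. Since $p>n$, we have $\lambda\in Z$ exactly when $(a_e(\lambda))_e$ is the incidence vector of a matching. We denote this matching by $M(\lambda)$.

**Proposition 3.** *Suppose that $L$ is complete, and let $c\in\{0,\dots,W\}^U$. The following hold, with all computations using only the summary and time polynomial in its length.*

*(i) Given $\lambda$, one can decide whether $\lambda\in Z$ and, if so, compute the trace of $M(\lambda)$ and $val(M(\lambda),c)$. Every possible trace is the trace of an efficient $M(\lambda)$.*

*(ii) For an integer $h\in[0,nW]$, the inequality $opt(c)\ge h$ holds if and only if it has a certificate, of the form defined below, of polynomial length. Certificates can be checked.*

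*Proof.* (i) Evaluate the basis of $\mathcal Q$ at $\lambda$. The forms $a_e$, $e\in U$, give the trace. The form

$$\ell_c=\widehat w+\sum_{e\in U}c_ea_e$$

gives $val(M(\lambda),c)$ modulo $p$, and this value lies in $[0,nW]$. The last assertion is the completeness of $L$.

(ii) We use three kinds of forms.

1. A *Boolean form* is a linear form $a$ with $a^2-a\in\mathcal Q$.
2. A *counting form* is a nonnegative integer combination of Boolean forms whose coefficients sum to at most $\Gamma$.
3. A *blossom form* is an affine form $q-f$, where $q\in\{0,\dots,n\}$, $f$ is a counting form, and $s+2f-(2q+1)\in\mathcal Q$ for some counting form $s$.

A *certificate* is a nonnegative integer combination $\sum_j\alpha_jg_j$ of Boolean and blossom forms such that

$$\sum_j\alpha_j\le\Gamma,\qquad\ell_c-h-\sum_j\alpha_jg_j\in\mathcal Q.\tag{3}$$

Each blossom form is supplied together with the combinations defining its $f$ and $s$. All conditions can be checked by linear algebra. The verifier does not need to know whether a Boolean form comes from an edge.

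$\Leftarrow$ Suppose that a certificate exists, and let $\lambda\in Z$. Every Boolean form takes the value 0 or 1 at $\lambda$. Every counting form therefore takes the residue of an integer in $[0,\Gamma]$.

For a blossom form, both sides of $s+2f\equiv2q+1$ lie in $[0,p)$, so they are equal as integers. Hence $0\le q-f\le n$.

By (3), $val(M(\lambda),c)-h$ is congruent to an integer in $[0,n\Gamma]$. Its absolute value is at most $nW$, and $p>n\Gamma+nW$, so it equals that integer. Thus $val(M(\lambda),c)\ge h$ for all $\lambda\in Z$. By completeness, $opt(c)\ge h$.

$\Rightarrow$ We first treat $h=opt(c)$. Add the missing edges to $G$ with cost $nW$, which does not change the optimum. Apply (2) to the resulting complete graph.

The terms with $|B|=1$ are zero. A term with $|B|=n-1$ is a half-integer combination of the functions $z(\delta(v))-1$, so we absorb it into the last sum.

Now evaluate (2) at $z_e=1/(n-1)$. The left side is at most $n^2W/2$ and the last sum vanishes. Each $z_e$ is at least $1/n$. Each remaining odd set has slack

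$$\frac{(|B|-1)(n-1-|B|)}{2(n-1)}\ge\frac1n .$$

Consequently $\sum\mu_e+\sum\nu_B\le\Gamma/2$.

Substitute $z_e=a_e$ for $e\in E$ and $z_e=0$ for the added edges, and reduce modulo the odd prime $p$. The last sum of (2) lies in $\mathcal Q$, and each $a_e$ is Boolean. Each odd set $B$ gives a blossom form, with

$$q=\frac{|B|-1}2,\qquad f=\sum_{e\in E[B]}a_e,\qquad s=\sum_{e\in\delta(B)}a_e .$$

Indeed, $s+2f-|B|$ is the sum of the degree equations over $B$. This is a certificate for $h=opt(c)$.

For smaller $h$, we need a form equal to 1 modulo $\mathcal Q$. Fix a vertex $v$, let $\sigma=\sum_{e\in\delta(v)}a_e$, and take $q=1$, $f=0$, $s=3\sigma$. Since $3n\le\Gamma$, this shows that the constant 1 is a blossom form. Add it with coefficient $opt(c)-h\le nW\le\Gamma/2$.

It remains to shorten the combinations. The affine forms constitute a group of order $p^{d+1}$. If a combination has more than $(d+1)\log_2p$ terms with positive coefficient, two different subsets of these terms have the same sum of forms. Remove their intersection, and call the results $I$ and $I'$, with $|I|\ge|I'|$. Then $I\ne\emptyset$.

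Subtract the smallest coefficient in $I$ from all coefficients in $I$, and add it to all coefficients in $I'$. The represented form is unchanged, the sum of the coefficients does not increase, and a term disappears. Repeat this in the certificate and in each of its counting forms. The result has length polynomial in $d$ and $\log p$. □

### 3.3 A semidefinite program for the assignment problem

In bipartite graphs, the optimal values can be computed directly from a short description.

**Theorem 2.** *Let $G$ be bipartite.*

*(i) For any real costs $w$, there is a semidefinite program of order at most $2u^2+2$, with $O(u^4)$ linear equations, whose value is $opt(c)$ for every $c\in\mathbb R^U$. The scenario enters only as $u$ coefficients of the objective.*

*(ii) For integer costs in $[0,W]$, a randomized algorithm running in time polynomial in $n$ and $W$ outputs a string of $O(u^{12}\log(nW))$ bits. With probability at least 0.99, the following holds simultaneously for all $c\in\mathbb Z^U$ with $|c_e|\le nW$: the value $opt(c)$ can be computed from the string in time polynomial in its length.*

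*Proof.* Let $L\subseteq\mathbb Q^E$ be the space of dimension $d$ given by the corresponding part of Theorem 1, and assume that it is complete.

We choose a basis matrix, with rows $a_e\in\mathbb Q^d$, that is the identity on a set $I$ of $d$ rows and has entries of absolute value at most 2. It is found as in Proposition 1, by exchanging a row whenever an entry exceeds 2 in absolute value. Each exchange doubles a determinant, so this takes polynomial time (compare [4]).

The coordinates $\lambda$ of a vector of $L$ are then its entries on $I$. We have $U\subseteq I$, since $L$ contains the unit vectors of $U$. Write $b_e$ for the cost of $e$ under scenario $c$.

(i) Consider the following program in $\lambda\in\mathbb R^d$ and a symmetric $d\times d$ matrix $\Lambda$:

$$\begin{aligned}
\min\ &\sum_eb_e\,a_e^{\top}\lambda\\
\text{s.t. }&\ a_e^{\top}\Lambda a_e=a_e^{\top}\lambda&&(e\in E),\\
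&\ \sum_{e\in\delta(v)}a_e^{\top}\lambda=1&&(v\in V),\\
&\ \begin{pmatrix}1&\lambda^{\top}\\ \lambda&\Lambda\end{pmatrix}\succeq0 .
\end{aligned}$$

There are $O(d^2)$ variables, so $O(d^2)$ of the equations imply the others.

Every matching in $L$ gives a feasible point with $\Lambda=\lambda\lambda^{\top}$. Hence the value is at most $opt(c)$.

Conversely, take a feasible point and put $z_e=a_e^{\top}\lambda$. Then $z_e=a_e^{\top}\Lambda a_e\ge z_e^2\ge0$. So $z$ is a fractional perfect matching of a bipartite graph, and its cost is at least $opt(c)$.

(ii) Put $H=5mn^2W$ and $\eta=1/(8Hmd)$. Round the entries of each $a_e$ to the nearest multiple of $\eta$, obtaining $\tilde a_e$. The rows of $U$ are unchanged. Define

$$\Pi(\lambda,\Lambda)=\sum_e\big(\tilde a_e^{\top}\Lambda\tilde a_e-\tilde a_e^{\top}\lambda\big)^2+\sum_v\Big(\sum_{e\in\delta(v)}\tilde a_e^{\top}\lambda-1\Big)^2,$$

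$$\Phi_c(\lambda,\Lambda)=\sum_eb_e\,\tilde a_e^{\top}\lambda+H^2\,\Pi(\lambda,\Lambda).$$

We store the expanded polynomial $\Phi_0$, from which $\Phi_c=\Phi_0+\sum_{e\in U}c_e\lambda_e$. It is a convex quadratic with $O(d^4)$ coefficients of $O(\log(nW))$ bits each.

Let $\mathcal K=\{(\lambda,\Lambda):\Lambda\succeq\lambda\lambda^{\top},\ \Lambda_{ii}\le1\text{ for all }i\}$. We claim that

$$\Big|\min_{\mathcal K}\Phi_c-opt(c)\Big|\le\frac14.\tag{4}$$

For the upper bound, take an optimal matching $M$ in $L$, its coordinates $\lambda\in\{0,1\}^d$, and $\Lambda=\lambda\lambda^{\top}$. Each $\tilde a_e^{\top}\lambda$ is within $d\eta$ of $\chi^M_e$. The linear part of $\Phi_c$ is thus at most $opt(c)+mWd\eta\le opt(c)+1/8$. Moreover,

$$\Pi\le m(2d\eta)^2+(2md\eta)^2\le8m^2d^2\eta^2=\frac1{8H^2}.$$

For the lower bound, take any point of $\mathcal K$, and put $z_e=\tilde a_e^{\top}\lambda$ and $\tau=\sqrt\Pi$. Then $z_e\ge z_e^2-\tau\ge-\tau$ and $|z(\delta(v))-1|\le\tau$.

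The assignment linear program has optimal dual potentials with $|\pi_v|\le n^2W$. To see this, take a minimal optimal face of the dual and set one potential to zero in each component of its tight edges. The reduced costs $b'_e=b_e-\pi_i-\pi_j$, for $e=ij$, then lie in $[0,3n^2W]$. Since $n\le2m$,

$$\sum_eb_ez_e=\sum_eb'_ez_e+\sum_v\pi_v\,z(\delta(v))\ge opt(c)-(3mn^2W+n^3W)\tau\ge opt(c)-H\tau .$$

Hence $\Phi_c\ge opt(c)-H\tau+H^2\tau^2\ge opt(c)-1/4$, which proves (4).

The convex set $\mathcal K$ lies in a ball of radius $O(d)$. It contains a ball of radius $1/\mathrm{poly}(d)$ about $(0,\frac12\mathrm{Id})$, and membership in it is decidable in polynomial time. The ellipsoid method [10, Section 4.3] therefore approximates the minimum within $1/8$ in polynomial time. The nearest integer is $opt(c)$. □

## 4 Discrete scenario case

With listed scenarios, the values $opt(c)$ can be computed in advance. Only the first part of Proposition 3 is needed.

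**Theorem 3.** *Given an instance of* DISCRETE MIN-MAX (REGRET) MATCHING, *a randomized algorithm running in time polynomial in the input length and $W$ outputs an instance of* DISCRETE MIN-MAX (REGRET) ASSIGNMENT *of size polynomial in $u+|C|$. The two instances are equivalent with probability at least 0.99.*

*Proof.* If $r\ge nW$, the answer is yes. If $2^u\le nW$, enumeration solves the instance within the stated time. In both cases, output a fixed instance with the correct answer.

Otherwise $\log_2(nW)<u$. Compute $L$ over $\mathbb F_p$ by Theorem 1(ii). Form a string consisting of its summary, the threshold $r$, the scenarios restricted to $U$, and their optimal values. Its length is polynomial in $u+|C|$.

Accept such a string if some $\lambda\in Z$ gives a matching that meets the threshold. This defines a language in *NP*, since the test of Proposition 3(i) uses only the string. If $L$ is complete, the string is accepted exactly when the original answer is yes.

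By [1, Theorems 1 and 2], every language in *NP* reduces in polynomial time to either discrete assignment problem, with numbers written in unary. Apply this reduction to the string. □

## 5 Interval data case

The interval min-max problem is an ordinary assignment problem on the upper bounds, so only regret needs attention. We first treat small costs in arbitrary graphs (Section 5.1), and then arbitrary costs in bipartite graphs (Section 5.2).

### 5.1 A polynomial kernel for unary costs

There are now $2^u$ relevant scenarios, and their optimal values cannot be stored. An upper bound on the regret requires a lower bound on one of these values, which Proposition 3(ii) supplies.

**Theorem 4.** *Given an instance of* INTERVAL MIN-MAX REGRET MATCHING, *a randomized algorithm running in time polynomial in the input length and $W$ outputs an instance of* INTERVAL MIN-MAX REGRET ASSIGNMENT *of size polynomial in $u$. The two instances are equivalent with probability at least 0.99. In particular, for unary costs, both problems have a randomized polynomial kernel in $u$.*

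*Proof.* As in Theorem 3, we may assume $r<nW$ and $\log_2(nW)<u$. Compute $L$ over $\mathbb F_p$ by Theorem 1(ii). Form a string consisting of its summary, the intervals of $U$, and $r$. It has $O(u^{13})$ bits.

A *witness* for this string consists of:

- a point $\lambda\in Z$, whose trace we call $X$;
- an integer $h\in[0,nW]$ with $val(M(\lambda),c^X)-h\le r$;
- a certificate of polynomial length for $opt(c^X)\ge h$.

Witnesses can be checked from the string alone in polynomial time. The strings that have one thus form a language in *NP*. Assume that $L$ is complete. We claim that a witness exists if and only if some matching has maximum regret at most $r$.

$\Rightarrow$ By Proposition 3(ii), $opt(c^X)\ge h$. By (1),

$$R_{max}(M(\lambda))=val(M(\lambda),c^X)-opt(c^X)\le r .$$

$\Leftarrow$ Let $R_{max}(M)\le r$, and let $X$ be the trace of $M$. Choose $\lambda\in Z$ such that $M(\lambda)$ is efficient with trace $X$, and put $h=opt(c^X)$. Then

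$$val(M(\lambda),c^X)-h\le val(M,c^X)-h\le r,$$

and Proposition 3(ii) provides the certificate.

Finally, INTERVAL MIN-MAX REGRET ASSIGNMENT is strongly *NP*-hard [1, Theorem 3]. A polynomial reduction therefore turns the string into an equivalent instance, with unary numbers, of size polynomial in $u$. □

### 5.2 Costs written in binary

**Theorem 5.** *Given an instance of* INTERVAL MIN-MAX REGRET ASSIGNMENT *with binary costs and a rational $\varepsilon\in(0,1]$, a randomized algorithm running in time polynomial in the input length and $1/\varepsilon$ outputs an instance of the same problem. Its size is bounded by a polynomial in $u$ that does not depend on $\varepsilon$. Writing $R^*$ for the optimal maximum regret of the input, with probability at least 0.99:*

*(i) if $R^*\le r$, the output is a yes-instance;*

*(ii) if $R^*>(1+\varepsilon)r$, the output is a no-instance.*

*In particular, $\varepsilon=1/(r+1)$ gives an equivalent instance, with the same probability, in time polynomial in the input length and $r$.*

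*Proof.* Let $M_0$ be optimal for the interval midpoints, and put $R_0=R_{max}(M_0)$. Kasperski and Zieliński [11] proved that $R_0\le2R^*$. If $R_0\le r$ or $R_0>2r$, the answer is known. We may therefore assume $r<R_0\le2r$.

Consider the worst scenario for $M_0$, and take integer optimal dual potentials $\pi$ for it. Subtract $\pi_i+\pi_j$ from both bounds of each edge $ij$. No regret changes, and now

$$\overline c\ge0,\qquad\underline c_e\ge0\ \ (e\notin M_0),\qquad\overline c(M_0)=R_0.\tag{5}$$

Put $\beta=3R_0+1$, and clip all bounds to $[-\beta,\beta]$. This preserves (5). We show that it also preserves $R^*$. For a matching $M$, let

$$D(M)=\overline c(M\setminus M_0)+\sum_{e\in M_0\setminus M}\max\{0,-\underline c_e\}.$$

Taking $Y=M_0$ in (1) gives $R_{max}(M)\ge D(M)-R_0$, both before and after clipping. All terms of $D(M)$ are nonnegative and $\beta>2R_0$. So the inequality $D(M)\le2R_0$ holds in both instances or in neither. If it holds in neither, $M$ has regret greater than $R_0$ in both.

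Suppose that it holds in both. Then no upper bound on $M$ is clipped, and no lower bound outside $M$ is raised. If $Y\setminus M$ contains an edge whose lower bound was reduced to $\beta$, the expression for $Y$ in (1) is at most $R_0+D(M)-\beta<0$ in both instances. Such a $Y$ is irrelevant, because $Y=M$ gives 0. Every other $Y$ gives the same value in both instances.

Hence $M$ has the same maximum regret in both. This applies in particular to $M_0$, so $R^*$ is preserved.

Now add $\beta$ to all bounds, put $\theta=1+\lfloor\varepsilon r/n\rfloor$, and replace each bound $x$ by $\lfloor x/\theta\rfloor$. The new costs lie between 0 and $2\beta/\theta\le14n/\varepsilon$, and no new edge becomes uncertain.

The last expression in (1) adds at most $n/2$ bounds and subtracts at most $n/2$ bounds. The new optimum $R'$ therefore satisfies

$$|\theta R'-R^*|\le(\theta-1)n/2 .$$

Set $r'=\lfloor(r+(\theta-1)n/2)/\theta\rfloor$. If $R^*\le r$, then $R'\le r'$. If $R'\le r'$, then $R^*\le r+(\theta-1)n\le(1+\varepsilon)r$.

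Apply Theorem 4 to the rounded instance with threshold $r'$, or solve it directly if no uncertain edge remains. □

## 6 Conclusions

For unary costs, the hardness of the interval min-max regret assignment problem is confined to an instance of size polynomial in the number of uncertain edges. Two facts account for this. The relevant optimal matchings lie in a space of quadratic dimension. Within such a space, being a matching is expressed by few quadratic equations, and these equations also certify optimality. Since Proposition 3 and Theorem 2 describe the optimal values themselves, they do not depend on the robustness criterion.

The results have three limitations. First, the constructions are randomized, through the isolation lemma. Second, when both the costs and the regret threshold are exponentially large, we obtain an exact kernel only in pseudo-polynomial time. Whether polynomial time suffices in that case is open. Third, the final instance comes from an *NP*-hardness reduction and need not resemble the original graph. We do not know whether the certain part can always be replaced by a weighted graph of size polynomial in $u$ with the same optimal value in every scenario.
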